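# Dynamic Functional Regression with Nonstationarity and Serially Dependent Measurement Errors: The Response to Permanent Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a distributed-lag regression on a cointegrated functional regressor that has an autoregressive representation and is observed with stationary error. The measurement and regression errors are uncorrelated with the regressor and with each other, but their autocovariances are unrestricted. We show that the response to a permanent shock is identified at every horizon if the systematic part of the dependent variable is forecast as well by its own past as by that of the regressor. For an infinite-dimensional dependent variable, this condition and a stronger invertibility condition hold for a dense $G_\delta$ set of lag filters. Under invertibility, an arbitrarily small measurement error can destroy identification of the response to any other shock. We give a consistent estimator for short-memory linear errors and finitely many stochastic trends, when the trend of interest appears in the dependent variable. If the systematic part also has an autoregressive representation, the estimator attains the minimax rate of the error-free problem, and its Gaussian limit does not depend on the measurement error.

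## 1 Introduction

Curves and densities are usually reconstructed from incomplete data, and in economic applications they often trend. Nam and Seo (2025) treat both features in the model $y_t=f(x_t)+u_t$, where $x_t$ is a cointegrated functional time series and only $\tilde x_t=x_t+e_t$ is observed. Following Chen, Guo and Qiao (2022), they remove the effect of $e_t$ by using an autocovariance at a known lag beyond which the errors are uncorrelated. They then estimate how a global warming shock changes the distribution of regional growth rates.

That application raises two further issues. First, errors that come from a fixed network of weather stations, or from interpolated regional accounts, need not become uncorrelated at any lag. Second, economies adjust gradually, so the effect of warming is a path over time. Long-run coefficients are known to survive stationary measurement error (Stock, 1987). We ask how much of the adjustment path survives when nothing is known about the serial correlation of the errors.

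We allow infinitely many lags of the regressor. We assume that it has an autoregressive representation and that the two errors are uncorrelated with it and with each other. Our results are as follows.

1. Under a forecast sufficiency condition, the whole response path to a permanent shock is identified from second moments (Theorem 4.1). The measurement error may be any covariance stationary process. The number of trends may be infinite, and the regression error may have trends of its own.
2. Under a stronger invertibility condition, permanent shocks are exactly the shocks whose responses are identified whatever the measurement error (Theorem 4.2). Invertibility is generic when the dependent variable is infinite-dimensional (Proposition 3.1).
3. For short-memory linear errors and finitely many trends, with the trend of interest present in $y_t$, a cross-autocovariance estimator is consistent. If the systematic part of $y_t$ is also autoregressive, the estimator is minimax rate optimal, and its Gaussian limit is the same with and without measurement error (Theorems 4.3–4.5).

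The method uses past values of $y_t$ as instruments to learn the dynamics of the latent regressor. This gives a noisy proxy for the innovation in its trend. The variance of that innovation is a long-run variance, which stationary errors cannot alter.

The closest earlier identification results are those of Anderson and Deistler (1984) and Green and Anderson (1986). They study causal, stationary, finite-dimensional systems with unknown error spectra and obtain finite-dimensional families of solutions. The idea of factoring the cross-spectrum into causal and anticausal parts comes from that literature. We carry it out without bounded inverses, determine which part of the remaining ambiguity stochastic trends remove, and develop the sampling theory. To our knowledge these results are new.

Other approaches use non-Gaussianity (Reiersøl, 1950; Delopoulos and Giannakis, 1994) or a valid auxiliary variable (Seong and Seo, 2025; Seo, 2026). Seo and Nam (2026) study distributional cointegration in climate data. Our definition of permanent shocks follows Blanchard and Quah (1989) and King et al. (1991), and our use of a noisy proxy parallels Stock and Watson (2018). Our assumptions do not contain those of Nam and Seo, who permit correlation between the measurement error and the regressor at short lags.

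Section 2 fixes notation and Section 3 presents the model. Section 4 states the results and Section 5 concludes. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal H$ and $\mathcal H_y$ be real separable Hilbert spaces, complexified when needed. We write $(a\otimes b)\zeta=\langle a,\zeta\rangle b$, $L$ for the lag operator and $\Delta=1-L$.

A *filter* is a power series $a(z)=\sum_{j\ge0}a_jz^j$ of bounded operators with $|a|_0<\infty$, where
$$|a|_\nu=\sum_{j\ge0}(1+j)^\nu\|a_j\|_{\rm op}.$$
These norms are submultiplicative. Coefficients with negative index are zero. Putting $a_j^+=\sum_{k>j}a_k$ gives the decomposition of Phillips and Solo (1992):
$$a(z)=a(1)-(1-z)a^+(z),\qquad |a^+|_{\nu-1}\le|a|_\nu\quad(\nu\ge1).\tag{1}$$

For a process $U$, let $\mathcal M_t(U)$ be the closed linear span in $L^2$ of the variables $\langle\varphi,U_s\rangle$, $s\le t$. A random element belongs to $\mathcal M_t(U)$ if all its continuous linear functionals do.

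### 2.2 Cointegrated $\mathcal H$-valued time series

**Assumption 1.** $\Delta x_t=\psi(L)\varepsilon_t$, where $\psi_0=I$ and $\varepsilon_t$ is square-integrable white noise in $\mathcal H$ with injective covariance $\Sigma$. There is a filter $A$ such that
$$A(z)\psi(z)=\psi(z)A(z)=(1-z)I,\qquad |\psi|_1+|A|_1<\infty.$$

This covers the I(1) functional autoregressions of Beare and Seo (2020) and Franchi and Paruolo (2020). The long-run covariance is $\Omega=\psi(1)\Sigma\psi(1)^*$. The nonstationary subspace is
$$\mathcal H^N=\overline{\operatorname{ran}}\,\psi(1)=\overline{\operatorname{ran}}\,\Omega .$$
Let $d_N\le\infty$ be its dimension, $P^N$ the orthogonal projection onto it, and $P^S=I-P^N$.

## 3 Proposed model

For a filter $f$ from $\mathcal H$ to $\mathcal H_y$, we observe
$$y_t=y_t^\circ+u_t,\qquad \tilde x_t=x_t+e_t,\qquad\text{where }\Delta y_t^\circ=f(L)\Delta x_t.\tag{2}$$
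Initial values, and hence intercepts, are unrestricted. The static model has $f(z)=f_0$.

**Assumption E.** The processes $e_t$ and $\Delta u_t$ are centered and covariance stationary. The processes $\varepsilon_t$, $e_t$ and $\Delta u_t$ are mutually uncorrelated at all leads and lags.

A *structure* is a quadruple $(f,x,e,u)$ satisfying Assumptions 1 and E. A feature of a structure is *identified* if it is shared by every structure that gives $(\Delta\tilde x_t,\Delta y_t)$ the same autocovariances.

Put $\theta=f\psi$ and $\Theta_h=\theta_0+\dots+\theta_h$. A shock $\varepsilon_t=c$ changes $y_{t+h}$ by $\Theta_hc$.

Choose an index $v\in\mathcal H$ with $\sigma^2:=\langle v,\Omega v\rangle>0$. For example, $\langle v,x_t\rangle$ may measure the location of a temperature distribution. The revision in its long-run forecast is $\eta_t=\langle v,\psi(1)\varepsilon_t\rangle$ (Beveridge and Nelson, 1981), which has variance $\sigma^2$. The shock associated with a unit revision, and the response to it, are
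$$c_v=\frac{\mathbb E[\eta_t\varepsilon_t]}{\sigma^2}=\frac{\Sigma\psi(1)^*v}{\sigma^2},\qquad \beta_h=\Theta_hc_v.\tag{3}$$
The space of *permanent shocks* is the closed span of the vectors $c_v$, namely
$$\mathcal P=\overline{\operatorname{ran}}\,\Sigma\psi(1)^*.$$

We use one of the following two conditions.

**Assumption 2.**

(a) (Forecast sufficiency) $\theta_h\varepsilon_t\in\mathcal M_t(\Delta y^\circ)$ for all $h\ge0$.

(b) (Invertibility) $\varepsilon_t\in\mathcal M_t(\Delta y^\circ)$, and $f(1)$ is injective on $\mathcal H^N$.

Part (a) says that past shocks do not improve the linear forecasts of $y^\circ$ made from its own past. Part (b) implies part (a). Neither part involves the errors.

**Proposition 3.1.** *Fix a regressor satisfying Assumption 1.*

*(i) Assumption 2(b) holds if $f(z)=g_1(z)Jg_2(z)$, where $J$ is bounded and injective and $g_1,g_2$ are filters whose inverses are filters.*

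*(ii) Let $\dim\mathcal H_y=\infty$ and $\nu\ge0$. In the Banach space of filters with norm $\sum_j(1+j)^\nu\|f_j\|_{\rm HS}$, Assumption 2(b) holds on a dense $G_\delta$ set.*

Part (i) covers every injective static slope, compact or not, together with partial adjustment toward it. Part (ii) parallels the generic absence of zeros in tall rational transfer functions (Anderson and Deistler, 2008).

## 4 Identification, estimation and inference

### 4.1 Identification

**Theorem 4.1.** *Suppose that Assumptions 1 and E hold.*

*(i) Under Assumption 2(a), $\Omega$ and all the operators $\Theta_h\Sigma\psi(1)^*$ are identified. Hence $\beta_h$ is identified for every horizon $h$ and every index with $\sigma^2>0$.*

*(ii) Under Assumption 2(b), $\psi$, $\Sigma\psi(1)^*$ and $\mathcal P$ are also identified, and so is $\Theta_hc$ for every $h$ and every $c\in\mathcal P$.*

Assumption 2 is imposed only on the true structure. Competing structures may have any filter.

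**Theorem 4.2.** *Let $(f,x,e,u)$ satisfy Assumptions 1, E and 2(b), and let $c\notin\mathcal P$. There is a stationary process $d_t$, of arbitrarily small variance, such that $(f,x,e+d,u)$ is a structure in which the path $(\Theta_hc)_{h\ge0}$ is not identified.*

Permanent shocks can nevertheless reveal the whole slope.

**Corollary 4.1.** *Suppose that Assumptions 1, E and 2(b) hold.*

*(i) If $\mathcal H^N=\mathcal H$, the entire filter $f$ is identified.*

*(ii) If the model is known to be static, $f$ is identified on the closed span of $\{\psi_jc:j\ge0,\ c\in\mathcal P\}$.*

**Remark 4.1.** One trend can suffice in part (ii). Let $A(z)=I-\Phi z$, with $\Phi$ compact and self-adjoint. Suppose that $\Phi$ has an orthonormal eigenbasis $(g_j)_{j\ge0}$ and distinct eigenvalues, with $\Phi g_0=g_0$ and all other eigenvalues in $(-1,1)$. Then $d_N=1$, and the span in (ii) is that of the vectors $\Phi^j\Sigma g_0$. By the spectral theorem, it is all of $\mathcal H$ if $\langle\Sigma g_0,g_j\rangle\ne0$ for every $j$.

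**Remark 4.2.** Assumption 2(a) cannot simply be dropped. Let $x_t$ be a standard scalar random walk, $f(z)=z$, $e=0$, and $u$ white noise of variance $\delta>0$. Put $k(z)=1+\delta|1-z|^2$ on the unit circle.

Give $\Delta x'$ and $e'$ the autocovariance generating functions $1/k$ and $\delta/k$. Set $u'=0$ and $f'(z)=zk(z)=z-\delta(1-z)^2$. The observable autocovariances agree, but $\beta_0=0\ne\beta_0'$.

Orthogonality of the two errors is also needed. The error-free model $y=x$ is equivalent to $(1,x',e',e')$, which has a different impact response. This is the indeterminacy described by Quah (1992).

### 4.2 Proposed estimator

We observe $(\tilde x_t,y_t)$ for $t=0,\dots,T$ and fix a unit vector $v$.

**Assumption 3.**

(a) $|\psi|_2+|f|_2+|A|_2<\infty$ and $d_N<\infty$.

(b) $e_t=a^e(L)\epsilon_t^e$ and $u_t=a^u(L)\epsilon_t^u$ for filters $a^e,a^u$. The Hilbert-valued triples $\epsilon_t=(\varepsilon_t,\epsilon_t^e,\epsilon_t^u)$ are iid and centered, with uncorrelated components and $\mathbb E\|\epsilon_t\|^4<\infty$.

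(c) $\sigma^2>0$, and $\theta(1)^*w=\psi(1)^*v$ for some $w\in\mathcal H_y$.

The value of $d_N$ need not be known, and the error filters need only be summable. Part (c) says that the trend of the index appears in $y_t$. Such a $w$ exists under Assumptions 2(b) and 3(a).

Let $Q^N$ project orthogonally onto $\operatorname{ran}\theta(1)$. Put $Q^S=I-Q^N$ and $v^N=P^Nv$, and take $w\in\operatorname{ran}Q^N$ without loss of generality. By (1), up to time-invariant terms, $\tilde x_t-P^N\tilde x_{t-1}$ and $y_t-Q^Ny_{t-1}$ equal
$$\begin{aligned}
X_t&=X_t^\circ+e_t-P^Ne_{t-1},& X_t^\circ&=\phi(L)\varepsilon_t,& \phi&=P^N\psi-P^S\psi^+,\\
Y_t&=Y_t^\circ+u_t-Q^Nu_{t-1},& Y_t^\circ&=\gamma(L)\varepsilon_t,& \gamma&=Q^N\theta-Q^S\theta^+.
\end{aligned}$$
Their cross-autocovariances are free of both errors:
$$C_k=\mathbb E[X_{t+k}\otimes Y_t]=\sum_j\gamma_j\Sigma\phi_{j+k}^*.\tag{4}$$

Let $\omega_j=(1+j)^{-1}$. For $g=(g_j)_{j\ge0}\in\ell^2(\mathcal H)$ and $i,k\ge0$, define
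$$(\Gamma g)_i=\omega_i\sum_j\omega_jC_{i-j}g_j,\qquad G_kg=\sum_j\omega_jC_{-k-j}g_j,\qquad \lambda_i=\omega_i\sum_{l\ge1}C_{i+l}v^N.\tag{5}$$
Thus $\Gamma$ maps into $\ell^2(\mathcal H_y)$. The equation $\Gamma b=\lambda$ is a regression of the future growth of the index on the history of $X$, with the history of $Y$ as instrument. Lemma A.1 shows that it has a solution and that every solution satisfies
$$\sigma^2\beta_h=r_h+Q^N\sum_{k=0}^{h-1}r_k,\qquad r_k=C_{-k}v^N+(G_k-G_{k+1})b.\tag{6}$$

The estimator is the sample version of (6). Choose an integer $m$ and put $\alpha=m/T$.

*Step 1.* Let $\tilde x_t^c$ and $y_t^c$ be the demeaned observations. Let $\hat P^N$ be the spectral projection of
$$\hat V_x=T^{-2}\sum_t\tilde x_t^c\otimes\tilde x_t^c$$
for the eigenvalues above $T^{-1/2}$. Define $\hat V_y$ and $\hat Q^N$ likewise. These are principal component estimators, as in Chang, Kim and Park (2016). Put $\hat v=\hat P^Nv$. Let $\hat w\in\operatorname{ran}\hat Q^N$ be the least squares coefficient of $\langle v,\tilde x_t^c\rangle$ on $\hat Q^Ny_t^c$.

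*Step 2.* Put $\hat X_t=\tilde x_t^c-\hat P^N\tilde x_{t-1}^c$, $\hat Y_t=y_t^c-\hat Q^Ny_{t-1}^c$ and
$$\hat C_k=T^{-1}\sum_{1\le t,\,t+k\le T}\hat X_{t+k}\otimes\hat Y_t.$$
Form $\hat\Gamma$, $\hat G_k$ and $\hat\lambda$ from (5) using $\hat C_k$ and $\hat v$. In doing so, set the blocks with $i\ge T$ or $j\ge T$ to zero and stop the sum over $l$ at $m$. Then compute
$$\hat R=(\hat\Gamma^*\hat\Gamma+\alpha I)^{-1}\hat\Gamma^*,\qquad \hat b=\hat R\hat\lambda,\qquad \hat\sigma^2=\sum_{|k|\le m}\langle\hat w,\hat C_k\hat v\rangle.$$

*Step 3.* Substitute these estimates into (6) to obtain $\hat r_k$ and $\hat\beta_h$. Set $\hat\beta_h=0$ if $\hat\sigma^2\le0$.

We require
$$m\to\infty,\qquad m/T\to0,\qquad \tau_m:=\sum_{j>m}\big(\|\psi_j\|_{\rm op}+\|\theta_j\|_{\rm op}\big)=O\big(\sqrt{m/T}\big).\tag{7}$$
This condition does not involve the errors. Under Assumption 3 it holds for $m\asymp T^{1/5}$. To obtain rates, we also require an autoregressive representation for $y^\circ$.

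**Assumption 4.** There is a filter $B$ with $B_0=I$, $|B|_2<\infty$ and $B(z)\theta(z)=(1-z)f_0$.

For example, let $f(z)=g(z)f_0$ with $g(0)=I$ and $|g^{-1}|_2<\infty$. Suppose that $\|f_0A_j\zeta\|\le\kappa_j\|f_0\zeta\|$ for all $\zeta$, where $\sum j^2\kappa_j<\infty$. Then $f_0A=B^\circ f_0$ for a filter $B^\circ$ with $B_0^\circ=I$, and $B=B^\circ g^{-1}$ satisfies Assumption 4. The inequality is automatic if $f_0$ is bounded below. It also holds if the $A_j$ commute with $f_0^*f_0$, as in the simulation design of Nam and Seo.

Assumption 4 acts as a range condition of the kind used by Severini and Tripathi (2012) and Bennett et al. (2022). We need no injectivity, eigenvalue gap or eigenvalue decay condition on $\Gamma$.

**Theorem 4.3.** *Suppose that Assumptions 1, E, 2(a) and 3 and condition (7) hold. For each fixed $h$, $\|\hat\beta_h-\beta_h\|\to_p0$. If Assumption 4 also holds, then $\|\hat\beta_h-\beta_h\|=O_p(\sqrt{m/T})$.*

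If $\psi_j$ and $f_j$ decay geometrically, $m$ can be a large multiple of $\log T$, and the rate is $\sqrt{\log T/T}$.

For $\nu\ge2$, let $\mathcal S_\nu(M)$ consist of the structures satisfying Assumptions 2(a), 3 and 4 such that:

- $|\psi|_\nu$, $|f|_\nu$, $|A|_2$, $|B|_2$, $|a^e|_0$, $|a^u|_0$ and $\mathbb E\|\epsilon_t\|^4$ are at most $M$;
- $\sigma^2$ and the nonzero eigenvalues of $\Omega$ and $\theta(1)\Sigma\theta(1)^*$ are at least $1/M$.

**Theorem 4.4.** *Fix $h$ and put $\rho_T=T^{-\nu/(2\nu+1)}$.*

*(i) With $m=\lceil T^{1/(2\nu+1)}\rceil$,*
$$\lim_{K\to\infty}\limsup_{T\to\infty}\sup_{\mathcal S_\nu(M)}\mathbb P\big(\|\hat\beta_h-\beta_h\|>K\rho_T\big)=0.$$

*(ii) If $\mathcal H_y=\mathcal H$ and $M$ is large enough, there is $c_0>0$ such that*
$$\liminf_{T\to\infty}\inf_{\check\beta}\sup_{\mathcal S_\nu(M)}\mathbb P\big(\|\check\beta-\beta_h\|>c_0\rho_T\big)>0,$$
*where the infimum is over all estimators. This remains true when the class is restricted to Gaussian structures with $f=I$ and $e=u=0$.*

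On this class, measurement error therefore has no cost in rate. The rate is slower than $T^{-1/2}$ because the shock is defined by a long-run restriction, a difficulty discussed by Faust and Leeper (1997).

### 4.3 Statistical inference: confidence regions for the response path

Under Assumption 4, Lemma A.1 gives a unique bounded $D_k$ that satisfies $D_k\Gamma=G_k$ and vanishes on $(\operatorname{ran}\Gamma)^\perp$. Let $\iota\varphi=(\omega_i\varphi)_{i\ge0}$, and put
$$F_k=(D_k-D_{k+1})\iota,\qquad K_h=F_h+Q^N\sum_{k=0}^{h-1}F_k.\tag{8}$$
Let $\Omega_Y$ and $\Omega_u$ be the long-run covariances of $Y_t$ and $u_t$.

**Theorem 4.5.** *Suppose that Assumptions 1, E, 2(a), 3 and 4 hold, and that (7) holds with $\tau_m=o(\sqrt{m/T})$. For fixed $H$, in $\mathcal H_y^{H+1}$,*
$$\sqrt{T/m}\,(\hat\beta_h-\beta_h)_{h\le H}\to_d(\sigma^{-1}K_hZ)_{h\le H},\qquad Z\sim N(0,\Omega_Y).$$
*The limit does not depend on $e$. Its covariance at horizon $h$ is*
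$$\sigma^{-2}\big(\Theta_h\Sigma\Theta_h^*+K_hQ^S\Omega_uQ^SK_h^*\big).$$

Define $\hat K_h$ by substituting $\hat G_k\hat R$ for $D_k$ and $\hat Q^N$ for $Q^N$ in (8). Put
$$\hat\Omega_Y=\frac1{Tm}\sum_{t=0}^{T-m}\hat W_t\otimes\hat W_t,\qquad \hat W_t=\sum_{j=1}^m\hat Y_{t+j}.$$
Given the data, let $\hat Z\sim N(0,\hat\Omega_Y)$. For $p\in(0,1)$, let $\hat q_p$ be the conditional $p$-quantile of $\hat\sigma^{-2}\sum_{h\le H}\|\hat K_h\hat Z\|^2$.

**Corollary 4.2.** *Under the conditions of Theorem 4.5, if $\Theta_h\ne0$ for some $h\le H$, then*
$$\mathbb P\Big(\frac Tm\sum_{h\le H}\|\hat\beta_h-\beta_h\|^2\le\hat q_p\Big)\to p.$$

## 5 Concluding remarks

With mutually uncorrelated classical errors and forecast sufficiency, a stochastic trend protects the whole adjustment path after a permanent shock, and not only its endpoint. Under invertibility, no other shock has this protection for all measurement errors.

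Our sampling theory is narrower than our identification theory. It does not cover long-memory errors, infinitely many trends or a trending regression error. The confidence regions are justified for each fixed structure, and their finite-sample accuracy remains to be studied.

# Appendix

Throughout, $C$ denotes a constant. On $\mathcal S_\nu(M)$, constants depend only on $M$ and the fixed horizons, and all $O_p$ bounds hold along any sequence of structures. Statements involving $o_p$ or weak limits of estimators concern a fixed structure.

## A Supplementary theoretical results

Assumptions 1, E, 2(a) and 3 and condition (7) are maintained in this section.

**Lemma A.1.**

*(i) $\Gamma b=\lambda$ has a solution with $\|b\|\le C$. Moreover, $\ker\Gamma\subset\ker G_k$, every solution satisfies (6), and $\sigma^2=\sum_{k\in\mathbb Z}\langle w,C_kv^N\rangle$.*

*(ii) Under Assumption 4, $D_k$ exists, $\|D_k\|_{\rm op}\le C$ and $K_h\gamma(1)=\Theta_h$.*

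**Proof.** Put $\mathbf X_t=(\omega_jX_{t-j}^\circ)_j$ and $\mathbf Y_t=(\omega_jY_{t-j}^\circ)_j$. Then
$$\Gamma=\mathbb E[\mathbf X_t\otimes\mathbf Y_t],\qquad G_k=\mathbb E[\mathbf X_t\otimes Y_{t+k}^\circ],$$
and both operators are Hilbert–Schmidt. Since $Q^S\theta(1)=0$,
$$\gamma_k=Q^N\theta_k+Q^S\Theta_k,\qquad \Theta_h=\gamma_h+Q^N\sum_{k<h}\gamma_k.\tag{A.1}$$

(i) We have $A(1)P^N=0$. By (1), $A^\flat(z)=A(z)\{P^N/(1-z)+P^S\}$ is a filter with $|A^\flat|_1\le C$. It satisfies $A^\flat\phi=A\psi/(1-z)=I$, so
$$\varepsilon_t=A^\flat(L)X_t^\circ.\tag{A.2}$$
Let $s_t=\langle v^N,\psi^+(L)\varepsilon_t\rangle$. Then $s_t=\langle b,\mathbf X_t\rangle$, where $b_j=(1+j)(\psi^+A^\flat)_j^*v^N$ and $\|b\|\le|\psi^+|_1|A^\flat|_1$.

Since $\psi_j^+=\sum_{l\ge1}\psi_{j+l}$ and future shocks are uncorrelated with $\mathbf Y_t$,
$$\Gamma b=\mathbb E[s_t\mathbf Y_t]=\sum_{l\ge1}\mathbb E[\langle v^N,X_{t+l}^\circ\rangle\mathbf Y_t]=\lambda.$$
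By (1), $\eta_t=\langle v^N,X_t^\circ\rangle+s_t-s_{t-1}$. Hence $r_k=\mathbb E[\eta_tY_{t+k}^\circ]=\sigma^2\gamma_kc_v$. Now (A.1) gives (6) for this $b$.

Suppose that $\Gamma g=0$. Then $\langle g,\mathbf X_t\rangle$ is orthogonal to $\mathcal M_t(Y^\circ)$. This space contains $\mathcal M_t(\Delta y^\circ)$, because $\Delta y_t^\circ=Y_t^\circ-Q^SY_{t-1}^\circ$. By Assumption 2(a), $\langle g,\mathbf X_t\rangle$ is uncorrelated with $\theta_j\varepsilon_s$ for all $j$ and all $s\le t$. The same holds trivially for $s>t$. By (A.1), $G_kg=0$, so (6) holds for every solution.

Finally, $\sum_kC_k=\gamma(1)\Sigma\phi(1)^*$ and $\gamma(1)^*w=\phi(1)^*v^N=\psi(1)^*v$. This gives the formula for $\sigma^2$.

(ii) Likewise, $B^\flat=B\{Q^N/(1-z)+Q^S\}$ satisfies $B_0^\flat=I$, $|B^\flat|_1\le C$ and $B^\flat(L)Y_t^\circ=f_0\varepsilon_t$. Therefore
$$\mathbf Y_{t+1}=\mathbf B\mathbf Y_t+(f_0\varepsilon_{t+1},0,\dots),$$
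where the companion operator $\mathbf B$ has norm at most $1+|B^\flat|_1$. Let $\pi_0$ extract coordinate zero, and let $\Pi$ project onto $\overline{\operatorname{ran}}\,\Gamma$. Iterating the recursion shows that $D_k=\pi_0\mathbf B^k\Pi$ satisfies $D_k\Gamma=G_k$.

By (A.2), for each $\zeta$ and $j\ge0$ there is $g$ with $\langle g,\mathbf X_t\rangle=\langle\zeta,\varepsilon_{t-j}\rangle$. For this $g$,
$$\Gamma g=(\omega_i\gamma_{j-i}\Sigma\zeta)_i,\qquad G_kg=\gamma_{j+k}\Sigma\zeta.$$
As $\Sigma$ has dense range,
$$(D_k-D_{k+1})(\omega_i\gamma_{j-i})_i=\gamma_{j+k}-\gamma_{j+k+1}.$$
Sum over $0\le j\le n$ and let $n\to\infty$. Dominated convergence gives $F_k\gamma(1)=\gamma_k$, and (A.1) completes the proof. ∎

Call $U_t=a(L)\epsilon_t$ *regular* if $|a|_0\le C$, and write $U_t^\sharp=a(1)\epsilon_t$. The processes $X_t$, $Y_t$, $\Delta\tilde x_t$ and $\Delta y_t$ are regular. By Minkowski's inequality, $\mathbb E\|\sum c_tU_t\|^2\le C\sum c_t^2$.

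**Lemma A.2.** *Let $U$ and $V$ be regular.*

*(i) Let $\mathfrak b$ be a bilinear map of norm at most one into a Hilbert space. For a finite real array $(c_{st})$, the sum $W=\sum c_{st}\mathfrak b(U_s,V_t)$ satisfies*
$$\mathbb E\|W-\mathbb EW\|^2\le C\sum c_{st}^2,\qquad \|\mathbb EW\|\le C\max_k\sum_t|c_{t+k,t}|.$$

*(ii) Let $U$ be real-valued. Put $\mathcal I_i=\{(s,t):1\le t<s\le T,\ i<s-t\le i+m\}$ and*
$$Z_T(U,V)=(Tm)^{-1/2}\sum_{\mathcal I_0}U_s^\sharp V_t^\sharp.$$
*For fixed $i\ge0$,*
$$(Tm)^{-1/2}\sum_{\mathcal I_i}(U_sV_t-\mathbb E[U_sV_t])-Z_T(U,V)\to0\quad\text{in }L^2.$$
*Moreover, $Z_T(U,V)\to_dN(0,\operatorname{Var}(U_t^\sharp)\operatorname{Cov}(V_t^\sharp))$.*

**Proof.** Write $U=a(L)\epsilon$ and $V=a'(L)\epsilon$, and expand both filters.

(i) Fix lags $j,l$. Split the centered terms $\mathfrak b(a_j\epsilon_{s-j},a_l'\epsilon_{t-l})$ according to whether $s-j$ is less than, equal to or greater than $t-l$. By independence, distinct terms in each group are orthogonal in $L^2$. Their weighted sum thus has $L^2$ norm at most $C\|a_j\|\|a_l'\|(\sum c_{st}^2)^{1/2}$. Only terms with $s-j=t-l$ contribute to the mean. Summing over $j,l$ proves both bounds.

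(ii) For fixed $i,j,l$, the translate $\mathcal I_i-(j,l)$ differs from $\mathcal I_0$ in $O(T)$ points. Replacing one by the other changes the normalized, centered $(j,l)$ term by $O(m^{-1/2})$ in $L^2$. The change is also at most $C\|a_j\|\|a_l'\|$. Dominated convergence gives the approximation.

Write $Z_T=T^{-1/2}\sum_sU_s^\sharp H_s$, where
$$H_s=m^{-1/2}\sum_{t=\max(1,s-m)}^{s-1}V_t^\sharp.$$
This is a sum of martingale differences. For each $\varphi$, the variables $\langle H_s,\varphi\rangle$ are $m$-dependent with bounded fourth moments. Since $m/T\to0$,
$$T^{-1}\sum_s\langle H_s,\varphi\rangle^2\to_p\operatorname{Var}\langle V_t^\sharp,\varphi\rangle.$$
The fourth moments of the differences sum to $O(T^{-1})$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives convergence in every direction. Tightness follows because the covariance of $Z_T$ is dominated by the trace-class limit covariance. ∎

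**Lemma A.3.**

*(i) $\hat P^N-P^N$, $\hat Q^N-Q^N$ and $\hat w-w$ are $O_p(T^{-1})$.*

*(ii) For fixed $k$, $\hat C_k-C_k$, $\hat G_k-G_k$ and $\hat\Gamma-\Gamma$ are $O_p(T^{-1/2})$.*

*(iii) $\hat\lambda-\lambda$ and $\hat\sigma^2-\sigma^2$ are $O_p(\sqrt\alpha)$. If $\tau_m=o(\sqrt\alpha)$, then, with $Z_T=Z_T(\langle v^N,X\rangle,Y)$,*
$$\frac{\hat\lambda-\lambda}{\sqrt\alpha}=\iota Z_T+o_p(1),\qquad \frac{\hat\sigma^2-\sigma^2}{\sqrt\alpha}=2\langle w,Z_T\rangle+o_p(1),\qquad Z_T\to_dN(0,\sigma^2\Omega_Y).$$

**Proof.** Each demeaned level is a linear combination of the $T$ increments with coefficients in $[-1,1]$. Its $L^2$ norm is thus $O(T^{1/2})$. For regular $U$, Lemma A.2(i) gives
$$\mathbb E\Big\|\sum_t\tilde x_{t+k}^c\otimes U_t\Big\|_{\rm HS}^2\le CT^2,\qquad \mathbb E\Big\|\sum_t\tilde x_{t+k}^c\otimes y_t^c\Big\|_{\rm HS}^2\le CT^4.\tag{A.3}$$
These bounds are uniform in $k$ and in the range of summation within the sample. The first also holds with $y^c$ in place of $\tilde x^c$.

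(i) The series $P^S\tilde x_t^c$ is a demeaned regular process. Hence $P^S\hat V_x=O_p(T^{-1})$ by (A.3). By (1), $P^N\hat V_xP^N$ differs by $O_p(T^{-1/2})$ from the same statistic computed from the random walk $\psi(1)\sum_{s=1}^t\varepsilon_s$.

Standardize this walk on $\mathcal H^N$. By Donsker's theorem, the statistic converges to the Gram matrix of a demeaned standard Brownian motion, which is almost surely positive definite. Along sequences in $\mathcal S_\nu(M)$, the dimension $d_N\le M\operatorname{tr}\Omega$ and the standardized fourth moments are bounded. The triangular-array version of the theorem therefore applies along subsequences of constant dimension.

It follows that the $d_N$-th eigenvalue of $\hat V_x$ has an $O_p(1)$ reciprocal, while the next eigenvalue is $O_p(T^{-1})$. With probability tending to one, $\hat P^N$ has rank $d_N$. On that event, with $\dagger$ denoting the Moore–Penrose inverse,
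$$\|\hat P^N-P^N\|=\|P^S\hat P^N\|=\|P^S\hat V_x(\hat V_x\hat P^N)^\dagger\|=O_p(T^{-1}).$$
The same proof applies to $\hat Q^N$.

By Assumption 3(c), $\langle v,\tilde x_t\rangle-\langle w,y_t\rangle$ is a time-invariant term plus a regular process $U_t$. Hence
$$\hat w=\hat Q^Nw+(\hat V_y\hat Q^N)^\dagger\,T^{-2}\sum_tU_ty_t^c=w+O_p(T^{-1}).$$

(ii) With $\bar X=O_p(T^{-1/2})$ the mean of $X_0,\dots,X_T$,
$$\hat X_t=X_t-P^S\bar X-(\hat P^N-P^N)\tilde x_{t-1}^c,\tag{A.4}$$
and similarly for $\hat Y_t$. Let $\bar C_k$ be the sample cross-autocovariance of $X$ and $Y$, defined like $\hat C_k$. Expanding the product and using (A.3) and part (i) gives
$$\|\hat C_k-\bar C_k\|_{\rm HS}\le T^{-1}\xi_T\,\varrho_{k,T},\qquad \xi_T=O_p(1),\quad \sup_{k,T}\mathbb E\varrho_{k,T}^2\le C.\tag{A.5}$$
Here $\xi_T$ collects the rescaled projection errors and full-sample means, and does not depend on $k$.

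Lemma A.2(i) gives $\mathbb E\|\bar C_k-\mathbb E\bar C_k\|_{\rm HS}^2\le C/T$ for all $k$. Since $|\phi|_1+|\gamma|_1\le C$, (4) gives
$$\sum_k\|\mathbb E\bar C_k-C_k\|_{\rm HS}\le T^{-1}\sum_k|k|\|C_k\|_{\rm HS}\le C/T.\tag{A.6}$$
Sum the squared block errors with the weights in (5). Part (ii) follows because $\sum_j\omega_j^2<\infty$ and $\sum_{j\ge T}\omega_j^2\le1/T$.

(iii) We have $\phi_j^*v^N=\psi_j^*v^N$ and $\gamma_j^*w=\theta_j^*w$. Thus (4) yields
$$\sum_{k>m}\|C_kv^N\|+\sum_{k<-m}|\langle w,C_kv^N\rangle|\le C\tau_m.$$
By Lemma A.2(i), a centered sum of at most $2m+1$ of the $\bar C_k$ has $L^2$ norm at most $C\sqrt\alpha$. Together with part (i), (A.5) and (A.6), this gives
$$\hat\lambda-\lambda=\Big(\omega_i\sum_{l=1}^m(\bar C_{i+l}-\mathbb E\bar C_{i+l})v^N\Big)_i+O_p(\tau_m+\alpha+T^{-1/2}),$$
$$\hat\sigma^2-\sigma^2=\sum_{0<|k|\le m}\langle w,(\bar C_k-\mathbb E\bar C_k)v^N\rangle+O_p(\tau_m+\alpha+T^{-1/2}).$$
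The $O_p(\sqrt\alpha)$ bounds follow.

The errors enter $\langle v^N,X_t\rangle$ and $\langle w,Y_t\rangle$ only in differences. Consequently
$$\langle v^N,X_t^\sharp\rangle=\langle w,Y_t^\sharp\rangle=\eta_t,\qquad Y_t^\sharp=\gamma(1)\varepsilon_t+Q^Sa^u(1)\epsilon_t^u.\tag{A.7}$$
Apply Lemma A.2(ii) to each coordinate of $\hat\lambda-\lambda$, and use dominated convergence with weights $\omega_i^2$. For $\hat\sigma^2$, apply it separately to positive and negative lags. By (A.7), each group contributes $\langle w,Z_T\rangle$. Finally, $\operatorname{Cov}(Y_t^\sharp)=\Omega_Y$. ∎

## B Proofs

### B.1 Proofs of the results in Sections 3 and 4.1

**Proof of Proposition 3.1.** (i) Since $A(L)\Delta x_t=\Delta\varepsilon_t$, the space $\mathcal M_t(\Delta x)$ contains $\varepsilon_t-n^{-1}\sum_{k=1}^n\varepsilon_{t-k}$. Letting $n\to\infty$ shows that it contains $\varepsilon_t$.

Applying a filter whose inverse is a filter leaves $\mathcal M_t$ unchanged. So does applying an injective operator, since its adjoint has dense range. Thus $\mathcal M_t(\Delta y^\circ)=\mathcal M_t(\Delta x)$. Also, $f(1)$ is injective.

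(ii) Let $(\zeta_n)$ be dense in $\mathcal H$. For $n,k\ge1$, consider the filters for which
$$\operatorname{dist}\big(\langle\zeta_n,\varepsilon_0\rangle,\mathcal M_0(\Delta y^\circ)\big)<1/k,\qquad \operatorname{dist}\big(\zeta_n,\operatorname{ran}f(1)^*\big)<1/k.$$
This set is open, because each inequality is witnessed by a finite linear combination that depends continuously on $f$. The intersection over $n,k$ consists of the filters with $\varepsilon_t\in\mathcal M_t(\Delta y^\circ)$ and $f(1)$ injective.

To show density, approximate any filter by a polynomial whose coefficients have ranges in one finite-dimensional space $F$. Add $\delta J$, where $J$ is an injective Hilbert–Schmidt map from $\mathcal H$ into $F^\perp$. The projection of $\Delta y_t^\circ$ on $F^\perp$ is then $\delta J\Delta x_t$. Both properties therefore hold for every $\delta\ne0$. ∎

**Proof of Theorem 4.1.** Let primes denote any structure with the same observable autocovariances. Since $e_t$ has bounded variance, $n^{-1}\operatorname{Cov}(\tilde x_n-\tilde x_0)\to\Omega$. Hence $\Omega'=\Omega$, and the two structures have the same $\mathcal H^N$.

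The operator $A'(1)$ vanishes on this space, so $A'(1)\psi(1)=0$. By (1),
$$N(z)=A'(z)\psi(z)/(1-z)$$
is a filter. It satisfies $N_0=I$ and $\psi=\psi'N$.

By Assumption E, equality of the cross-autocovariances means that
$$\theta(z)\Sigma\psi(z)^*=\theta'(z)\Sigma'\psi'(z)^*,\qquad |z|=1.\tag{B.1}$$
Multiply on the right by $A'(z)^*$, cancel $1-\bar z$, and use continuity at $z=1$. This gives
$$\theta(z)\Sigma N(z)^*=\theta'(z)\Sigma'.\tag{B.2}$$

Put $n_t=N(L)\varepsilon_t$. The coefficient of $z^k$ on the left of (B.2) is $\mathbb E[n_t\otimes\Delta y_{t+k}^\circ]$. The right side has no negative powers. Thus $n_t$ is orthogonal to $\mathcal M_{t-1}(\Delta y^\circ)$.

(i) Under Assumption 2(a), this space contains $\theta_h\varepsilon_{t-j}$ for all $h\ge0$ and $j\ge1$. Hence $\theta_h\Sigma N_j^*=0$ for these $h,j$, and (B.2) reduces to $\theta_h\Sigma=\theta_h'\Sigma'$. Therefore
$$\theta_h\Sigma\psi(1)^*=\theta_h\Sigma N(1)^*\psi'(1)^*=\theta_h\Sigma\psi'(1)^*=\theta_h'\Sigma'\psi'(1)^*.$$
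Summing over horizons and using (3) proves (i).

(ii) Under Assumption 2(b), the same space contains $\varepsilon_{t-j}$ for $j\ge1$. Thus $\Sigma N_j^*=0$. As $\Sigma$ is injective, $N=I$ and $\psi'=\psi$.

At $z=1$, (B.1) reads $f(1)\Omega=f'(1)\Omega$. So $f(1)$ and $f'(1)$ agree on $\mathcal H^N$. Now (B.2) at $z=1$ gives
$$f(1)\psi(1)(\Sigma-\Sigma')=0.$$
Injectivity of $f(1)$ on $\mathcal H^N$ yields $\Sigma\psi(1)^*=\Sigma'\psi(1)^*$. By (i), $\Theta_h-\Theta_h'$ vanishes on the range of this operator, and hence on $\mathcal P$. ∎

**Proof of Theorem 4.2.** We embed the classical scalar attenuation ambiguity in one transitory shock. Since $\mathcal P^\perp=\ker\psi(1)\Sigma$, choose $a$ with
$$\psi(1)\Sigma a=0,\qquad \langle a,c\rangle\ne0,\qquad \langle a,\Sigma a\rangle=1.$$
By (1), $p(z)=\psi(z)\Sigma a/(1-z)$ has summable coefficients. Let $\xi_t$ be scalar white noise of variance $\delta>0$, independent of everything else. Put $d_t=p(L)\xi_t$ and $\kappa=\delta/(1+\delta)$. The variance of $d_t$ is proportional to $\delta$.

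Define
$$\varepsilon_t'=\varepsilon_t+\xi_t\Sigma a,\qquad q_t=\kappa\langle a,\varepsilon_t\rangle-(1-\kappa)\xi_t.$$
Then $\mathbb E[q_t\varepsilon_t']=\{\kappa-(1-\kappa)\delta\}\Sigma a=0$, so $q$ and $\varepsilon'$ are uncorrelated at all lags. Set
$$x'=x+d,\qquad e'=e,\qquad u'=u+f(L)p(L)q,$$
$$f'(z)=f(z)\{I-\kappa(a\otimes p(z))A(z)\}.$$
We have $\Delta x'=\psi(L)\varepsilon'$ and $\Sigma'\ge\Sigma$. Hence these objects form a structure, and
$$\theta'(z)=\theta(z)(I-\kappa\,a\otimes\Sigma a),\qquad \theta'(L)\varepsilon_t'=\theta(L)(\varepsilon_t-q_t\Sigma a).$$
Since $\Delta u_t'=\Delta u_t+\theta(L)(q_t\Sigma a)$, this structure generates the same $\tilde x_t$ and $\Delta y_t$ as $(f,x,e+d,u)$.

The difference $\theta(z)c-\theta'(z)c$ equals $\kappa\langle a,c\rangle\theta(z)\Sigma a$. If it vanished, the unit-variance variable $\langle a,\varepsilon_t\rangle$ would be orthogonal to $\mathcal M_t(\Delta y^\circ)$. This contradicts Assumption 2(b). ∎

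**Proof of Corollary 4.1.** If $\mathcal H^N=\mathcal H$, then $A(1)=0$, and $\psi(1)$ has inverse $-A^+(1)$. Thus $\mathcal P=\mathcal H$. Theorem 4.1(ii) identifies $\theta$ and $\psi$, and hence $f=\theta A/(1-z)$.

For two static structures, the same theorem gives $f\psi_jc=f'\psi_jc$ for all $j$ and all $c\in\mathcal P$. ∎

### B.2 Proofs of the results in Sections 4.2 and 4.3

Let $b$ be the minimum-norm solution of $\Gamma b=\lambda$. Thus $\|b\|\le C$ and $b\in\overline{\operatorname{ran}}\,\Gamma^*$. The spectral theorem gives
$$\|\hat R\|\le\alpha^{-1/2},\quad \|\hat\Gamma\hat R\|\le1,\quad \|I-\hat R\hat\Gamma\|\le1,$$
$$\|\hat\Gamma(I-\hat R\hat\Gamma)\|\le\alpha^{1/2},\quad \|\hat\Gamma(I-\hat R\hat\Gamma)\hat\Gamma^*\|\le\alpha.\tag{B.3}$$
We also use the identity
$$\hat b-b=\hat R(\hat\lambda-\hat\Gamma b)-(I-\hat R\hat\Gamma)b.\tag{B.4}$$

**Proof of Theorem 4.3.** Lemma A.3 gives $\hat\lambda-\hat\Gamma b=O_p(\sqrt\alpha)$. By (B.3) and (B.4),
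$$\hat b-b=O_p(1),\qquad \hat\Gamma(\hat b-b)=O_p(\sqrt\alpha).$$
For any fixed bounded $D$, it follows that
$$\hat G_k\hat b-G_kb=(G_k-D\Gamma)(\hat b-b)+D\hat\Gamma(\hat b-b)+(1+\|D\|)O_p(T^{-1/2}).\tag{B.5}$$

Take $D=G_k(\Gamma^*\Gamma+\delta I)^{-1}\Gamma^*$. Then $G_k-D\Gamma=G_k\,\delta(\Gamma^*\Gamma+\delta I)^{-1}$. As $\delta\downarrow0$, the self-adjoint second factor converges strongly to the projection onto $\ker\Gamma$. Since $G_k$ is compact and vanishes on $\ker\Gamma$, we have $\|G_k-D\Gamma\|\to0$.

Letting $T\to\infty$ and then $\delta\downarrow0$ in (B.5) gives $\hat G_k\hat b\to_pG_kb$. Under Assumption 4, take $D=D_k$ instead. The first term in (B.5) then vanishes, and the rest is $O_p(\sqrt\alpha)$. Both claims follow from (6) and Lemma A.3. ∎

**Proof of Theorem 4.4.** (i) On the class, $\tau_m\le(M+M^2)m^{-\nu}\le C\sqrt{m/T}$. The $O_p$ bounds in the preceding proof hold along every sequence of structures in the class, and $\sqrt{m/T}\asymp\rho_T$.

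(ii) We use the usual two-point argument for a spectral density at one frequency. Take $f=I$, $e=u=0$, $y=x$ and $P=v\otimes v$. Let $\varepsilon_t$ be Gaussian, with a fixed injective trace-class covariance satisfying $\Sigma v=v$. For a scalar filter $g$, set
$$\psi=gP+(1-z)(I-P),\qquad A=B=(1-z)g^{-1}P+(I-P),$$
and choose $x_0=(I-P)\varepsilon_0$.

Put $n=\lceil T^{1/(2\nu+1)}\rceil$ and $\delta=(3n)^{-\nu}/2$. Compare $g=1$ with
$$g=(1-\pi)^{-1},\qquad \pi(z)=\frac\delta n\sum_{j=n+1}^{2n}z^j.$$
Since $|\pi|_\nu\le1/2$, we have $|g|_\nu\le2$. Both structures thus belong to the class for large $M$. When $n\ge h$, their responses are $\beta_h=v$ and $\beta_h=(1-\delta)v$.

The variables $(I-P)x_t=(I-P)\varepsilon_t$ have the same law in both structures and are independent of $Px$. The remaining data are the $T$ increments $\langle v,\Delta x_t\rangle$. Their covariance matrix is $I_T$ in the first structure. In the second it is the Toeplitz matrix $S$ with symbol $|g|^2$, whose eigenvalues lie in $[4/9,4]$.

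By Parseval's identity, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}\le C\|S-I_T\|_{\rm HS}^2\le CT\int_{|z|=1}(|g|^2-1)^2\,|dz|\le CT\sum_j\pi_j^2=CT\delta^2/n\le C.$$
Every test between the two structures has maximal error probability at least $e^{-\mathrm{KL}}/4$ (Tsybakov, 2009, Theorem 2.2). Since $\delta\asymp\rho_T$, the claim follows. ∎

**Proof of Theorem 4.5.** We first establish two limits:
$$\alpha^{-1/2}\hat\Gamma(I-\hat R\hat\Gamma)b\to_p0,\qquad \hat\Gamma\hat Ra\to_p\Pi a\quad\text{for each fix }a.\tag{B.6}$$

If $b=\Gamma^*g$, the first expression is $O_p(\sqrt\alpha+T^{-1/2})$, by (B.3) and Lemma A.3. The operators involved have norm at most one. The limit therefore extends to $b\in\overline{\operatorname{ran}}\,\Gamma^*$.

For $a=\Gamma g$, the same bounds give $\hat\Gamma\hat Ra-a=O_p(\sqrt\alpha)$. For $a\in\ker\Gamma^*$, self-adjointness gives
$$\hat\Gamma\hat Ra=\hat R^*(\hat\Gamma-\Gamma)^*a=O_p(m^{-1/2}).$$
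These two kinds of vectors span a dense subspace, so the second limit follows. Because $\hat\Gamma\hat R$ is a contraction, this convergence is uniform on compact sets.

Combine (B.4)–(B.6) with Lemma A.3 and tightness of $Z_T$. This gives
$$\alpha^{-1/2}(\hat G_k\hat b-G_kb)=D_k\iota Z_T+o_p(1).$$
The errors in $\hat C_{-k}\hat v$ and $\hat Q^N$ are $o_p(\sqrt\alpha)$. Linearizing the ratio in (6) and using $\beta_h=K_h\gamma(1)c_v$, we obtain
$$\alpha^{-1/2}(\hat\beta_h-\beta_h)=\sigma^{-2}K_h\big\{Z_T-2\langle w,Z_T\rangle\gamma(1)c_v\big\}+o_p(1).$$

By (A.7), $\langle w,Y_t^\sharp\rangle\gamma(1)c_v$ is the linear projection of $Y_t^\sharp$ on $\eta_t$. Subtracting twice this projection leaves the covariance of $Y_t^\sharp$ unchanged. The term in braces therefore converges to $N(0,\sigma^2\Omega_Y)$, which proves the stated limit.

By (4) and (A.7), none of $\sigma$, $K_h$ and $\Omega_Y$ depends on $e$. The covariance formula follows from $K_h\gamma(1)=\Theta_h$ and
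$$\Omega_Y=\gamma(1)\Sigma\gamma(1)^*+Q^S\Omega_uQ^S.\qquad∎$$

**Proof of Corollary 4.2.** By Lemma A.3 and (B.3),
$$\hat G_k\hat R=D_k\hat\Gamma\hat R+O_p(m^{-1/2}).$$
Thus $\|\hat K_h\|=O_p(1)$, and (B.6) gives $\hat K_h\varphi\to_pK_h\varphi$ for each $\varphi$. Since $\Omega_Y$ is trace class, $\|(\hat K_h-K_h)\Omega_Y^{1/2}\|_{\rm HS}\to_p0$.

By the analogue of (A.4), $T^{-1}\sum_t\|\hat Y_t-Y_t\|^2=O_p(T^{-1})$. The Cauchy–Schwarz inequality shows that replacing $\hat Y$ by $Y$ changes $\hat\Omega_Y$ by $O_p(\sqrt{m/T})$ in trace norm.

After this replacement, the mean of the estimator converges to $\Omega_Y$ in trace norm, by summability of the autocovariances. Apply Lemma A.2(i) to the tensor product and to the inner product. The estimator converges in Hilbert–Schmidt norm, and its trace converges too. For nonnegative operators, these two limits imply convergence in trace norm (Simon, 2005, Chapter 2).

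The estimated covariance of the Gaussian vector in Theorem 4.5 is therefore consistent in trace norm. Hence the conditional law of its squared norm converges weakly in probability. If some $\Theta_h\ne0$, the limit is a nonzero weighted sum of independent $\chi_1^2$ variables. Its distribution function is continuous and strictly increasing on $(0,\infty)$. So $\hat q_p$ converges to its $p$-quantile, and Theorem 4.5 completes the proof. ∎
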